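# Polynomial-Time Semantic Security up to the Secrecy Capacity of Indecomposable Channels with Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare and Tessaro gave a polynomial-time, semantically-secure scheme that reaches the secrecy capacity of a class of symmetric memoryless wiretap channels. We dispense with both symmetry and memorylessness. Each channel may be any indecomposable finite-state machine over finite alphabets, driven by any stationary noise process. It may delete symbols, and may insert a bounded number per step. For every such pair we give a seedless, semantically-secure scheme whose rate is the secrecy capacity. It runs in polynomial time given logarithmically many bits of advice about the channels.

For hidden Markov noise with computable probabilities no advice is needed, and the advantage and decryption error at length $n$ are at most $2^{-n/\lg n}$ for large $n$. For totally ergodic noise, every rate below capacity is achieved without advice. The main step is a security amplification argument in operator norm that tolerates correlation among the noise of all blocks.

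# 1 Introduction

In the wiretap setting [32, 9], a sender uses channel noise, and no key, to hide a message from an unbounded adversary. Bellare and Tessaro [2] showed that optimal rate, semantic security and polynomial running time can be had together. Their proof needs an adversary channel that is symmetric and treats successive symbols independently. But errors come in bursts, neighboring symbols interfere, and clocks slip. We show that the three goals remain compatible for a large class of channels with these effects.

**The model.** The receiver channel $\mathsf{ChR}$ and adversary channel $\mathsf{ChA}$ are finite-state machines over finite alphabets. At each step a machine reads one input symbol and one noise symbol. It then appends a string of bounded length, possibly empty, to its output.

We make two assumptions. The noise is *stationary* and independent of the input. The machine is *indecomposable*, meaning that it eventually forgets its start state. The noise itself need not forget anything: it need not be Markov, mixing, or even ergodic.

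**Requirements.** We ask for vanishing decryption error on every message, and for distinguishing (DS) security, which is equivalent to semantic security [3]. The target rate is the weak secrecy capacity $C$. This is the best rate when running time is unrestricted, messages are uniform, and the adversary may learn $o(n)$ bits from $n$ channel uses.

**Previous work.** Memoryless channels are by now well understood. Tal and Vardy [29] extended [2] to degraded symmetric channels in general. Polar codes reach the secrecy capacity of every discrete memoryless pair with strong secrecy [13]. The modular schemes of [18, 31] give semantic security without symmetry. These use a long seed, and the standard proof that a seed can be reused, as in [2], needs independence between blocks.

Less is known with memory. There are general capacity formulas, proved by random coding [17, 5]. The closest work is by Hänggi, Méndez Veiga and Wang [16]. They prove random-message security of the scheme of [2] for certain symmetric channels with memory. Their passage to arbitrary messages requires independent symmetric channel uses. Nouri, Asvadi and Chen [22] design codes for intersymbol interference, aiming at weak secrecy and a lower bound on capacity. We know of no earlier polynomial-time scheme reaching the secrecy capacity of general indecomposable finite-state channels, or of deletion channels, under any of these security notions.

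**Our scheme.** Theorem 5.4 gives polynomial-time, seedless, DS-secure schemes for every pair of channels in the model with $C>0$, as follows.

| Noise of the two channels | Rate | Advice | Advantage and error |
|---|---|---|---|
| Any stationary processes | $C$ | $O(\lg n)$ bits | $o(1)$ |
| Totally ergodic | any $R<C$ | none | $o(1)$ |
| Hidden Markov | any $R<C$ | none | $2^{-\Omega(n)}$ |
| Hidden Markov and computable | $C$ | none | $2^{-n/\lg n}$ |

The advice is public and depends only on the length and the channels. Some advice is unavoidable in the first row, because $C$ takes uncountably many values. It can be dropped if the two noise laws, the entropy rate of the adversary's noise, and $C$ are computable. The last row contains the asymptotic result of [2] for computable transition probabilities.

The generality has a price. Our scheme depends on the laws of both channels and uses tables found by exhaustive search. Its rate approaches $C$ slowly, and unlike the scheme of [2] it is not practical.

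**The main idea.** We secret-share the message and encrypt the shares in separate short blocks. With independent noise, one can write each block's output law as a fixed law plus a small error, and use the fact that statistical errors multiply [20]. With stationary noise, the joint law may be at statistical distance nearly 1 from the product of its marginals.

We therefore describe a block by a *matrix*, with rows indexed by noise values and columns by adversary views. We make these matrices nearly independent of the share in *operator norm*. The joint law of the noise then enters only as a vector against which a tensor product is evaluated. Stationarity alone bounds the norm of that vector, after a small truncation, by $2^{\theta n}$ for a small $\theta$. The operator-norm errors multiply and overcome this factor.

**A concrete instantiation.** Let $\mathsf{ChR}$ delete bits in bursts governed by a stationary two-state Markov chain. Let $\mathsf{ChA}$ output the majority of the last three input bits, flipped by a stationary Gilbert–Elliott process. If the parameters are rational and $C>0$, the last row of the table applies. The algorithms need not know the value of $C$.

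**Related work.** Appendix A discusses further work and the origins of our tools.

# 2 Preliminaries

**Basic notation.** We write $\lg$ for the binary logarithm and $\mathbf H,\mathbf I,\mathbf{SD}$ for entropy, mutual information and statistical distance. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the corresponding operator norm of a matrix. Thus $\|A\otimes B\|=\|A\|\,\|B\|$.

If $P,Q$ are distributions with finite relative entropy $\mathbf D(P\|Q)$, and $X$ has law $P$, then for $t>0$,

$$\Pr\left[\lg\frac{P(X)}{Q(X)}>t\right]\le\frac{\mathbf D(P\|Q)+1}{t}.\tag{1}$$

This is Markov's inequality, since the negative part of the logarithm has expectation at most $(\lg e)/e<1$.

**Noise.** A *noise process* is a stationary sequence $\xi_1,\xi_2,\dots$ over a finite set $\Omega$. Let $P_n$ be the law of $n$ consecutive symbols. The entropy rate $h=\lim \mathbf H(P_n)/n$ satisfies $\mathbf H(P_n)\ge nh$ for all $n$. The process is

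- *computable* if some algorithm, with no time bound, approximates $P_n(\omega)$ to any requested precision, given $\omega$;
- *totally ergodic* if, for every $\ell$, its successive length-$\ell$ blocks form an ergodic process;
- *tame*, with constant $c\ge1$, if $P_{n+n'}(\omega\omega')\le c\,P_n(\omega)P_{n'}(\omega')$ for all $\omega\in\Omega^n$, $\omega'\in\Omega^{n'}$ and all $n,n'$.

Mixing processes are totally ergodic. A *hidden Markov* process is a function of a stationary finite Markov chain. It is tame, with $1/c$ the least positive stationary probability, because conditioning on the current hidden state increases the probability of a future word by at most the factor $c$.

**Channels.** A *stationary channel* has finite input and output alphabets $\Sigma,\Gamma$, a finite state set $S$, a start state $s_0$, a noise process, and a map

$$\tau:S\times\Sigma\times\Omega\to S\times\Gamma^*.$$

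On input $x_1\cdots x_n$ it computes $(s_t,y_t)=\tau(s_{t-1},x_t,\xi_t)$ and outputs the concatenation $y_1\cdots y_n$, without separators. The noise is independent of the sender's message and coins.

A pair $(x,\omega)\in\Sigma^a\times\Omega^a$ *merges* if it takes all start states to the same state. The channel is *indecomposable* if

$$\delta(a):=\max_{x\in\Sigma^a}\ \Pr_{\omega\sim P_a}[(x,\omega)\text{ does not merge}]\longrightarrow0\qquad(a\to\infty).$$

Our two channels share the input alphabet $\Sigma$. We fix an integer $d\ge1$ bounding the length of $y_t$ for both. The symbols $S,\Omega,\Gamma,P_n,\delta$ refer to the channel under discussion.

**Examples.** One state suffices for memoryless channels, for additive stationary noise, and for stationary patterns of deletions and bounded insertions. A state holding the last few inputs gives intersymbol interference and input-dependent deletions. Real-valued stationary fading is covered if the output is quantized: take as noise symbol the induced map from recent inputs to outputs.

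Finite-state channels that are indecomposable in Gallager's sense are also covered. Let each noise symbol list an independently drawn transition for every state and input symbol. By [11, Theorem 4.6.3] there is an $a$ such that, for each input of length $a$, some state is reachable from all start states. Each stretch of $a$ steps therefore merges independently, with probability bounded away from zero.

# 3 Encryption and Semantic Security

**Encryption schemes.** We use the definitions of [2]. A randomized encryption function $\mathcal E:\{0,1\}^m\to\Sigma^n$ has rate $m/n$. With a decryption function $\mathcal D$, put

$$\mathbf{DE}=\max_M\Pr[\mathcal D(\mathsf{ChR}(\mathcal E(M)))\ne M],$$

$$\mathbf{Adv}^{\rm ds}=\max_{M_0,M_1}\mathbf{SD}\big(\mathsf{ChA}(\mathcal E(M_0));\mathsf{ChA}(\mathcal E(M_1))\big).$$

Each quantity involves one channel, so the two noise processes may be correlated.

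A *scheme* is a family of such pairs, indexed by $k$, with $n\to\infty$. Its rate is the limit of $m/n$. It is *decryptable* if $\mathbf{DE}\to0$, and *DS-secure* if $\mathbf{Adv}^{\rm ds}\to0$. The semantic-security advantage lies between $\mathbf{Adv}^{\rm ds}/2$ and $\mathbf{Adv}^{\rm ds}$ [2, Theorem 3.1]. A scheme is *polynomial-time* if both functions are computed by polynomial-time algorithms given $1^k$. *Advice* is an additional input string that depends only on $k$.

**Secrecy capacity.** Call a scheme *weak* if, for uniform $\mathsf M$, its average decryption error tends to zero and $\mathbf I(\mathsf M;\mathsf{ChA}(\mathcal E(\mathsf M)))=o(n)$. Let $C$ be the supremum of the rates of weak schemes. A diagonal argument shows that it is attained, and Fano's inequality gives $C\le\lg|\Sigma|$.

A distribution within statistical distance $\gamma$ of uniform on $\{0,1\}^m$ has entropy at least $m-\gamma m-1$. Applying this to the posterior of $\mathsf M$ bounds the mutual information by $m\cdot\mathbf{Adv}^{\rm ds}+1$. Hence every decryptable DS-secure scheme is weak, and has $\limsup m/n\le C$.

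# 4 Block Encryption

This section defines an intermediate primitive, called a block scheme, and converts it into an encryption function. Section 5 builds the primitive.

Let $1/\eta\ge16$ be a power of two, and put

$$L=1+\lceil\lg|\Sigma|\rceil,\qquad\theta=\frac{\eta^4}{32L},\qquad K=\frac1\theta,\qquad\varepsilon=\theta^3 .$$

**Block schemes.** A *block scheme for $\eta$* has a block length $\ell$ and a share length $f$, where $f$ is a positive multiple of $2\lg(1/\eta)$. Its plaintexts are pairs

$$\sigma=(\lambda,w)\in\mathcal X=\Lambda\times\{0,1\}^f,\qquad|\Lambda|=8(K^2d\ell)^2,$$

consisting of a *label* and a *share*. Call a nonempty string of at most $d\ell$ receiver-output symbols a *fragment*. The scheme is given by two tables:

- an encoder $\mathsf{In}(\sigma,u)\in\Sigma^\ell$, where $u$ is a uniform coin string of fixed length;
- a list decoder, which assigns a set $\mathsf{List}(y)\subseteq\mathcal X$ to each fragment $y$.

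Two things can go wrong for the receiver. A block with plaintext $\sigma$, coins $u$ and noise $\omega\in\Omega^\ell$ is *lost* if, for some start state, its output contains no fragment $y$ with $\sigma\in\mathsf{List}(y)$. Containment always means as a contiguous substring. A *window* of $K$ consecutive blocks, with plaintexts $\sigma_1,\dots,\sigma_K$, is *spurious* if, for some start state, its output contains a fragment $y$ with $\mathsf{List}(y)\not\subseteq\{\sigma_1,\dots,\sigma_K\}$.

**Certificates.** Now consider $\mathsf{ChA}$. Write $\mathrm{view}_s(x,\omega)=(s,z,s')$ if the machine, started in $s$ on input $x\in\Sigma^\ell$ and noise $\omega$, outputs $z$ and ends in $s'$. Views lie in $\mathcal V=S\times\Gamma^{\le d\ell}\times S$. Let $s(v)$ be the first component of a view $v$.

A *certificate* consists of

- positive rational weights $Q(v)$ with $\sum_{v\in\mathcal V}Q(v)\le2|S|$;
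- sets $\mathrm{Ex}(\sigma,u)\subseteq\mathcal V$ of exceptional views;
- a rational matrix $\bar B$ indexed by $\Omega^\ell\times\mathcal V$.

A block is *exposed* if $\mathrm{view}_s(\mathsf{In}(\sigma,u),\omega)\in\mathrm{Ex}(\sigma,u)$ for some $s$. Define

$$\kappa^0_\sigma(\omega,v)=\Pr_u\big[\mathrm{view}_{s(v)}(\mathsf{In}(\sigma,u),\omega)=v\text{ and }v\notin\mathrm{Ex}(\sigma,u)\big],$$

and define $\kappa^1_\sigma$ in the same way with $v\in\mathrm{Ex}(\sigma,u)$. The matrices that describe a block are

$$B^j_\sigma[\omega,v]=\sqrt{P_\ell(\omega)/Q(v)}\ \kappa^j_\sigma(\omega,v),\qquad j=0,1.$$

For fixed noise $\omega$, let $\beta_{\rm lost}(\omega)$ and $\beta_{\rm exp}(\omega)$ be the probabilities over $u$ that a block is lost or exposed, each maximized over $\sigma$. For $\omega\in\Omega^{K\ell}$, let $\beta_{\rm spur}(\omega)$ be the probability that a window is spurious, over independent uniform shares and coins, maximized over its $K$ labels.

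A block scheme is *good* if it has a certificate such that:

- **(G1)** $\mathbf E\beta_{\rm lost}<\varepsilon$, $\ \mathbf E\beta_{\rm exp}<\varepsilon$ and $\mathbf E\beta_{\rm spur}<\varepsilon/(d\ell)$.
- **(G2)** $\|\bar B\|<2|S|$, and for all $\sigma$, $\ \|B^0_\sigma-\bar B\|<2^{-\eta\ell/4}$ and $\|B^1_\sigma\|<2^{L\ell}$.
- **(G3)** $\varepsilon\ell>\lg(18|S|^2)$.

In (G2) and (G3), $S$ is the state set of $\mathsf{ChA}$.

**From blocks to messages.** We need two known tools: algebraic-geometric secret sharing [6], and the self-matching strings of Haeupler and Shahrasbi [15]. Appendix B derives the forms stated here.

**Lemma 4.1 [Sharing]** *For $N\ge\eta^{-3}$ there is a randomized map $\mathsf{Sh}:\{0,1\}^m\to(\{0,1\}^f)^N$, with $m\ge(1-10\eta)fN$, such that:*

1. *For every message, any set of at most $\eta^3N$ shares is jointly uniform.*
2. *An algorithm $\mathsf{Rec}$ recovers the message whenever at most $\eta^3N$ shares are altered.*

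*Both run in time polynomial in $N$, $f$ and $1/\eta$.*

A *self-matching* of size $t$ in a string $\lambda_1\cdots\lambda_N$ is a pair of sequences $i_1<\dots<i_t$ and $j_1<\dots<j_t$ with $i_e\ne j_e$ and $\lambda_{i_e}=\lambda_{j_e}$ for all $e$.

**Lemma 4.2 [Labels]** *Given integers $N,g\ge1$, one can deterministically compute, in time polynomial in $N$ and $g$, a string of length $N$ over $8g^2$ letters whose self-matchings all have size less than $N/g$.*

Fix a good block scheme, an integer $N\ge K^2d\ell$, and $n=N\ell$. Take labels $\lambda_1,\dots,\lambda_N$ from Lemma 4.2 with $g=K^2d\ell$. The **SLE** (Share-Label-Encode) construction encrypts $M$ as follows, with independent coins $u_i$:

$$(w_1,\dots,w_N)\leftarrow\mathsf{Sh}(M),\qquad\sigma_i=(\lambda_i,w_i),\qquad\mathcal E(M)=\mathsf{In}(\sigma_1,u_1)\cdots\mathsf{In}(\sigma_N,u_N).$$

Its rate is at least $(1-10\eta)f/\ell$.

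Split the adversary's noise into blocks, $\omega=\omega_1\cdots\omega_N$. When $P_n(\omega)>0$, measure the dependence among the blocks by

$$J(\omega)=\lg\frac{P_n(\omega)}{\prod_iP_\ell(\omega_i)}.$$

Our bounds involve four probabilities, each maximized over the message:

$$\begin{aligned}
p_{\rm dep}&=\Pr[J>\theta n],\\
p_{\rm exp}&=\Pr[\text{at least }\theta N\text{ blocks are exposed}],\\
p_{\rm lost}&=\Pr[\text{at least }\theta N\text{ blocks are lost}],\\
p_{\rm spur}&=\Pr[\text{at least }\theta N/(d\ell)\text{ of the }N-K+1\text{ windows are spurious}].
\end{aligned}$$

**Decryption for SLE.** The receiver does not know where the blocks begin in its string $Y$. A *claim* is a triple $(j,I,w)$, where $1\le j\le N$, $I$ is an interval of positions such that $Y[I]$ is a fragment, and $(\lambda_j,w)\in\mathsf{List}(Y[I])$. A *parse* is a sequence of claims in which $j$ strictly increases and each interval lies entirely to the right of the previous one.

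Algorithm $\mathcal D$ finds a longest parse, which is a longest path in an acyclic graph on the claims. It sets $\hat w_j=w$ for each claim in that parse, sets the remaining $\hat w_j$ to $0^f$, and returns $\mathsf{Rec}(\hat w)$. Both $\mathcal E$ and $\mathcal D$ run in time polynomial in $n$ and the size of the tables.

**Lemma 4.3 [Correct decryption of SLE]** $\mathbf{DE}\le p_{\rm lost}+p_{\rm spur}$.

**Proof:** Suppose neither event occurs. The blocks that are not lost supply a parse, so a longest parse omits fewer than $\theta N$ indices.

Call a claim $(j,I,w)$ of the chosen parse *wrong* if $w\ne w_j$. Let $i$ be the block that produced the first symbol of $I$. At most $d\ell$ claims of the parse have the same $i$. Assign each wrong claim to the first of the following cases that applies.

1. *$i>N-K+1$.* There are at most $Kd\ell\le\theta N$ such claims.

2. *$I$ extends beyond block $i+K-1$.* Successive claims of this kind have values of $i$ at least $K$ apart, and each has $i+K\le N$. So there are at most $N/K=\theta N$.

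3. *The window starting at block $i$ is spurious.* There are fewer than $d\ell\cdot\theta N/(d\ell)=\theta N$ such claims.

4. *Otherwise,* $(\lambda_j,w)=\sigma_{j'}$ for some $j'$ with $i\le j'<i+K$. Since the claim is wrong, $j'\ne j$. Classify these claims by $j'-i$ and by their rank among the claims with the same $i$. There are at most $Kd\ell$ classes. Within a class both $j$ and $j'$ strictly increase, so the class is a self-matching of the labels. The total is less than $Kd\ell\cdot N/(K^2d\ell)=\theta N$.

Thus $\hat w$ differs from $w$ in at most $5\theta N\le\eta^3N$ places, and $\mathsf{Rec}$ succeeds. ∎

**Security of SLE.** The next lemma is the core of the paper. It uses no independence between the noise of different blocks.

**Lemma 4.4 [Security of SLE]** $\mathbf{Adv}^{\rm ds}\le p_{\rm dep}+p_{\rm exp}+2^{-\theta n}$. *This holds even if the adversary also receives $\phi(\omega)$, where $\phi$ is any function of her entire noise sequence with at most $2^{\theta n}$ values.*

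**Proof:** Give the adversary $\phi(\omega)$ and $v=(v_1,\dots,v_N)$, where $v_i$ is the view of block $i$ from the state in which the channel actually enters it. Her real output is a function of $v$. The sequence $v$ is always a *chain*: $v_1$ starts in $s_0$, and each later view starts where the previous one ends.

Fix a test $\psi(v,\gamma)\in\{0,1\}$, where $\gamma$ ranges over the values of $\phi$. We may take $\psi$ to vanish when $v$ is not a chain. Let $\mathsf T=\{i:v_i\in\mathrm{Ex}(\sigma_i,u_i)\}$, and note that all blocks in $\mathsf T$ are exposed. For message $M$, put

$$q_M=\Pr[\psi=1,\ J\le\theta n,\ |\mathsf T|<\theta N].$$

Then $\Pr[\psi=1]-q_M$ lies in $[0,p_{\rm dep}+p_{\rm exp}]$ for every $M$. It suffices to show that $|q_{M_0}-q_{M_1}|\le2^{-\theta n}$.

Define vectors $\alpha_\gamma$ and $\zeta_\gamma$ by

$$\alpha_\gamma(\omega)=\frac{P_n(\omega)}{\sqrt{\prod_iP_\ell(\omega_i)}},\qquad\zeta_\gamma(v)=\psi(v,\gamma)\sqrt{\prod_iQ(v_i)},$$

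except that $\alpha_\gamma(\omega)=0$ unless $P_n(\omega)>0$, $J(\omega)\le\theta n$ and $\phi(\omega)=\gamma$. We have

$$\sum_\gamma\|\alpha_\gamma\|^2=\sum_{\omega:\,J(\omega)\le\theta n}P_n(\omega)2^{J(\omega)}\le2^{\theta n}.$$

By Cauchy–Schwarz and the bound on the total weight of $Q$,

$$\sum_\gamma\|\alpha_\gamma\|\le2^{\theta n},\qquad\|\zeta_\gamma\|\le(2|S|)^{N/2}.\tag{2}$$

Fix the shares and the noise. The coins $u_i$ are independent. So the probability of obtaining a given chain $v$ together with $\mathsf T=T$ is $\prod_i\kappa^{[i\in T]}_{\sigma_i}(\omega_i,v_i)$, where $[i\in T]$ is the indicator. The noise is independent of the shares, and therefore

$$q_M=\sum_\gamma\ \sum_{|T|<\theta N}\alpha_\gamma^\top\ \mathbf E_{w\leftarrow\mathsf{Sh}(M)}\Big[\bigotimes_{i=1}^NB^{[i\in T]}_{\sigma_i}\Big]\ \zeta_\gamma.\tag{3}$$

For $i\notin T$ write $B^0_{\sigma_i}=\bar B+(B^0_{\sigma_i}-\bar B)$, and expand. This gives at most $3^N$ tensor products, indexed by disjoint sets $T$ and $F$. The factor in position $i$ is $B^1_{\sigma_i}$ for $i\in T$, is $B^0_{\sigma_i}-\bar B$ for $i\in F$, and is $\bar B$ elsewhere.

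Such a product depends only on the shares in $T\cup F$. If $|T\cup F|\le\eta^3N$, these shares are uniform under both messages, and the term cancels in $q_{M_0}-q_{M_1}$. Otherwise $|F|>\eta^3N/2$, and (G2) bounds the norm of the product by

$$2^{L\ell\cdot\theta N}\cdot2^{-(\eta\ell/4)(\eta^3N/2)}\cdot(2|S|)^N=2^{-3L\theta n}(2|S|)^N,$$

where we used $\eta^4/8=4L\theta$. Combining this with (2), (3) and (G3) gives

$$\begin{aligned}
|q_{M_0}-q_{M_1}|&\le2\cdot3^N(2|S|)^{3N/2}\,2^{(1-3L)\theta n}\\
&\le(18|S|^2)^N\,2^{(1-3L)\theta n}\ \le\ 2^{(2-3L)\theta n}\ \le\ 2^{-\theta n}.\qquad∎
\end{aligned}$$

**Bounding the four probabilities.** Let $h$ be the entropy rate of the adversary's noise. For all large $\ell$, that noise satisfies

$$\mathbf H(P_\ell)<(h+\varepsilon)\ell.\tag{4}$$

**Lemma 4.5** *Let $p$ be one of the four probabilities, and consider the noise of the channel it concerns.*

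1. *If (4) holds, then $p\le2\theta^2$.*
2. *If the noise is tame with constant $c$, and $2ec\theta\le1$, then $p\le2^{-\theta^2N/(d\ell)}$.*
3. *If the noise is totally ergodic and (4) holds, then $p\to0$ as $N\to\infty$ with the block scheme fixed.*

**Proof:** Consider $p_{\rm dep}$ first. Under (4),

$$\mathbf EJ=N\,\mathbf H(P_\ell)-\mathbf H(P_n)<\varepsilon n.$$

Also $\varepsilon n>1$ by (G3). So (1) gives $p_{\rm dep}\le2\varepsilon/\theta=2\theta^2$.

In case 2 we have $\theta\ell>\theta^{-2}\ge\lg c$. Hence $J\le N\lg c\le\theta n$, and $p_{\rm dep}=0$. In case 3, the ergodic theorem and the Shannon–McMillan–Breiman theorem give $J/n\to\mathbf H(P_\ell)/\ell-h<\theta$ almost surely.

For the other three probabilities, case 1 follows from (G1) and Markov's inequality. Here we use that the $K\le\theta N$ shares in a window are jointly uniform.

For cases 2 and 3, call a block or window a *place*, and set

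$$(t,\nu)=\begin{cases}(\lceil\theta N\rceil,\ \varepsilon)&\text{for lost or exposed blocks},\\[2pt](\lceil\theta^2N/(d\ell)\rceil,\ \varepsilon/(d\ell))&\text{for spurious windows}.\end{cases}$$

Either way $\nu N/t\le\theta$. The event in question implies that some $t$ pairwise disjoint places are all bad. For windows, this follows by sorting their starting indices modulo $K$.

Let $\beta_i$ be the relevant function $\beta$ evaluated on the noise of place $i$. Given the noise, $t$ specified disjoint places are all bad with probability at most the product of their $\beta_i$. For blocks this follows from independence of the coins. For windows we also use that the $tK\le2\theta N\le\eta^3N$ shares involved are jointly uniform.

In case 2, cut the noise sequence at the start of each of the $t$ places. Tameness and (G1) bound the expectation of the product by $(c\nu)^t$. Therefore

$$p\le\binom Nt(c\nu)^t\le(ec\theta)^t\le2^{-t}.$$

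In case 3, the ergodic theorem and (G1) give $\sum_i\beta_i\le\nu N$ with probability tending to 1. Given such noise, the event has probability at most $(\nu N)^t/t!\le(e\theta)^t$, which tends to zero. ∎

# 5 A DS-Secure Scheme Achieving Secrecy Capacity

It remains to find good block schemes of rate close to $C$. We obtain them from an arbitrary weak scheme, so no formula for $C$ is needed.

## 5.1 The StE Construction

Assume $C>0$ and fix $\eta<C/3$. Take a weak scheme of rate $C$. Write its members as $\mathcal E_0:\{0,1\}^b\to\Sigma^\ell$ and $\mathcal D_0$. We may assume that $\mathcal D_0$ is deterministic. We may also assume that $\mathcal E_0$ uses finitely many fair coins, since at each length the error and mutual information are continuous in its transition probabilities. Asymptotic notation in Sections 5.1–5.3 refers to $\ell\to\infty$ along this scheme, with $\eta$ fixed.

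Put $a=\lfloor\sqrt\ell\rfloor$ and $\rho=\lceil\eta\ell\rceil$. Let $f$ be the largest multiple of $2\lg(1/\eta)$ not exceeding $b-2\rho$. Then $f/\ell\to C-2\eta$.

The **StE** (Sample-then-Encrypt) block scheme is specified by a table

$$\pi:\mathcal X\times\{0,1\}^\rho\to\{0,1\}^b.$$

Its coins $u$ consist of a string $r\in\{0,1\}^\rho$ and coins for $\mathcal E_0$. We set

$$\mathsf{In}(\sigma,u)=\mathcal E_0(\pi(\sigma,r)),$$

$$\mathsf{List}(y)=\{\sigma:\ \pi(\sigma,r)=\mathcal D_0(zy)\text{ for some }r\text{ and some }z\in\Gamma^{\le da}\}.$$

The prefix $z$ stands for output produced before the channel forgets its start state. Of the $2\rho$ message bits given up, half hide the plaintext. The other half make the table sparse, so that misplaced fragments are rarely accepted.

## 5.2 Random-Message Bounds

For $M\in\{0,1\}^b$ and an adversary view $v$, let

$$\kappa_M(\omega,v)=\Pr[\mathrm{view}_{s(v)}(\mathcal E_0(M),\omega)=v],\qquad W_M(v)=\sum_\omega P_\ell(\omega)\kappa_M(\omega,v),$$

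where the probability is over the coins of $\mathcal E_0$. The average $Q_0=2^{-b}\sum_MW_M$ has total weight $|S|$. Choose rational weights with $Q_0(v)<Q(v)\le Q_0(v)+1/|\mathcal V|$, and put

$$\mathrm{Ex}_M=\{v:W_M(v)>2^{\eta\ell/4}Q(v)\}.$$

Write the matrix with entries $\sqrt{P_\ell(\omega)/Q(v)}\,\kappa_M(\omega,v)$ as $A^0_M+A^1_M$. Here $A^1_M$ keeps the columns in $\mathrm{Ex}_M$ and $A^0_M$ keeps the others. Let $\bar A=2^{-b}\sum_MA^0_M$.

Call the output of the first $a$ steps of a run its *head*, and the remainder its *tail*. We define two probabilities over the coins of $\mathcal E_0$.

- $e_{\rm lost}(M,\omega)$ is the probability that at least one of the following happens on $\mathsf{ChR}$: the first $a$ steps do not merge; the output from $s_0$ does not decrypt to $M$; the tail of that output is empty.
- $e_{\rm exp}(M,\omega)$ is the probability that $\mathrm{view}_s(\mathcal E_0(M),\omega)\in\mathrm{Ex}_M$ for some $s$.

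**Lemma 5.1** *For uniform $\mathsf M$ and independent channel noise, $\mathbf Ee_{\rm lost}=o(1)$ and $\mathbf Ee_{\rm exp}=o(1)$. Moreover, for all $M$,*

$$\|A^0_M\|^2\le|S|\,2^{\eta\ell/4},\qquad\|A^1_M\|^2\le|S|\,2^b,\qquad\|\bar A\|^2\le|S|.$$

**Proof:** Failure to merge has probability at most $\delta(a)=o(1)$, and incorrect decryption has probability $o(1)$. Correct decryption with an empty tail requires $\mathsf M\in\mathcal D_0(\Gamma^{\le da})$, which has probability at most $2^{O(a)-b}=o(1)$. This proves the first claim.

For the second, fix $s$. Let $\mathsf V$ be the view from $s$. Let $\mathsf Z$ be the adversary's output from $s_0$, on the same input and noise. If the first $a$ steps merge, the two runs have the same tail. Then $\mathsf V$ is determined by $\mathsf Z$, the two heads and the final state. In any case $\mathsf V$ has a description of $O(\ell)$ bits. Hence

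$$\mathbf I(\mathsf M;\mathsf V)\le\mathbf I(\mathsf M;\mathsf Z)+\mathbf H(\mathsf V\mid\mathsf Z)\le o(\ell)+1+O(a)+\delta(a)\,O(\ell)=o(\ell).$$

If $\mathsf V\in\mathrm{Ex}_{\mathsf M}$, then $\lg(W_{\mathsf M}(\mathsf V)/Q_0(\mathsf V))>\eta\ell/4$. Apply (1) to the joint law of $(\mathsf M,\mathsf V)$ and the product of its marginals. This event has probability $o(1)$, and we sum over $s$.

For the norms, note that $\sum_v\kappa_M(\omega,v)=|S|$. For any vector $\zeta$, Cauchy–Schwarz gives

$$\|A^j_M\zeta\|^2=\sum_\omega P_\ell(\omega)\Big(\sum_v\kappa_M(\omega,v)\frac{\zeta(v)}{\sqrt{Q(v)}}\Big)^2\le|S|\sum_v\frac{W_M(v)}{Q(v)}\,\zeta(v)^2,$$

where $v$ runs over the columns kept by $A^j_M$. The ratio $W_M(v)/Q(v)$ is at most $2^{\eta\ell/4}$ when $j=0$, and is always at most $2^b$. Its average over $M$ is at most 1, so convexity gives the bound on $\bar A$. ∎

## 5.3 StE Is Good

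We use the matrix Hoeffding inequality. The rectangular form follows from the cited theorem by self-adjoint dilation.

**Lemma 5.2 [30, Theorem 1.3]** *Let $X_1,\dots,X_t$ be independent mean-zero $d_1\times d_2$ matrices with $\|X_i\|\le D$. Then for $x>0$,*

$$\Pr\Big[\Big\|\frac1t\sum_iX_i\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{tx^2}{8D^2}\Big).$$

**Lemma 5.3 [Good block schemes]** *For every $\eta<C/3$ as in Section 4, there is a good block scheme that satisfies (4) and has $f/\ell>C-3\eta$.*

**Proof:** The rate bound, (4) and (G3) hold for large $\ell$. Choose the entries of $\pi$ independently and uniformly. Use the weights $Q$ above, with $\mathrm{Ex}(\sigma,u)=\mathrm{Ex}_{\pi(\sigma,r)}$. We show that the remaining conditions hold with probability $1-o(1)$. The sets $\mathcal X$, $\Omega^\ell$ and $\mathcal V$ all have size $2^{O(\ell)}$.

*Norms.* We have

$$B^j_\sigma=2^{-\rho}\sum_rA^j_{\pi(\sigma,r)}.$$

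So $\|B^1_\sigma\|\le\sqrt{|S|2^b}<2^{L\ell}$ for large $\ell$. For fixed $\sigma$, the matrices $A^0_{\pi(\sigma,r)}-\bar A$ are independent and have mean zero. Their squared norms are at most $4|S|2^{\eta\ell/4}$. Lemma 5.2 gives

$$\Pr\big[\|B^0_\sigma-\bar A\|\ge2^{-\eta\ell/4}\big]\le2^{O(\ell)}\exp\Big(-\frac{2^{\eta\ell/4}}{32|S|}\Big).$$

The sum over $\sigma$ is $o(1)$. When none of these events occurs, every rational $\bar B$ close enough to $\bar A$ satisfies (G2).

*Lost and exposed blocks.* Suppose none of the three events defining $e_{\rm lost}$ occurs for $M=\pi(\sigma,r)$. Then the runs from all start states share a nonempty tail $y$. Taking $z$ to be the head of the run from $s_0$ shows that $\sigma\in\mathsf{List}(y)$. So for fixed $\sigma$ and $\omega$, the block is lost with probability at most

$$2^{-\rho}\sum_re_{\rm lost}(\pi(\sigma,r),\omega).$$

By Hoeffding's inequality, this exceeds $\mathbf E_{\mathsf M}\,e_{\rm lost}(\mathsf M,\omega)+\varepsilon/2$ with probability at most $\exp(-\varepsilon^22^{\rho-1})$ over $\pi$. A union bound over $\sigma$ and $\omega$, followed by Lemma 5.1, gives $\mathbf E\beta_{\rm lost}<\varepsilon$ with probability $1-o(1)$. The same argument with $e_{\rm exp}$ gives $\mathbf E\beta_{\rm exp}<\varepsilon$.

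*Spurious windows.* Fix the plaintexts $\sigma_1,\dots,\sigma_K$, coins and noise of a window. Condition on the rows $\pi(\sigma_i,\cdot)$. This determines all the values $\mathcal D_0(zy)$, as the start state, the fragment $y$ and the prefix $z$ vary. Their number is at most

$$|S|\,(Kd\ell)^2\,|\Gamma^{\le da}|=2^{O(\sqrt\ell)}.$$

The window is spurious only if one of these values occurs in another row of $\pi$. Those rows have at most $|\Lambda|2^{b-\rho}$ entries, which are still uniform. The probability is therefore at most $2^{O(\sqrt\ell)-\rho}$.

Bound the maximum over labels by the sum over the $|\Lambda|^K=\ell^{O(1)}$ label sequences. The expectation over $\pi$ of $\mathbf E\beta_{\rm spur}$ is then at most $2^{O(\sqrt\ell)-\rho}=o(1/\ell)$. Markov's inequality completes (G1). ∎

## 5.4 Instantiating SLE

**Theorem 5.4 [Main theorem]** *Let $\mathsf{ChR}$ and $\mathsf{ChA}$ be indecomposable stationary channels, as defined in Section 2, with a common input alphabet and weak secrecy capacity $C>0$.*

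**(a)** *There is a decryptable, DS-secure scheme of rate $C$ that is polynomial-time given $\lg k$ bits of advice. No advice is needed if both noise processes, the entropy rate of the adversary's noise, and $C$ are computable.*

**(b)** *Suppose each noise process is totally ergodic or tame. For every $R<C$ there is a decryptable, DS-secure, polynomial-time scheme of rate at least $R$, without advice. If both processes are tame, then $\mathbf{Adv}^{\rm ds}$ and $\mathbf{DE}$ are at most $2^{-\Omega(n)}$.*

**(c)** *Suppose both noise processes are tame and computable. There is a polynomial-time scheme of rate $C$, without advice, for which $\mathbf{Adv}^{\rm ds}$ and $\mathbf{DE}$ are at most $2^{-n/\lg n}$ for all large $k$.*

*In each case the ciphertext length satisfies $k-\lg k\le n\le k$ for all large $k$.*

**Proof:** At index $k$ we apply **SLE** to a good block scheme, with $N=\lfloor k/\ell\rfloor$. Call a block scheme *eligible* at $k$ if $N\ge K^2d\ell$ and its parameters and tables, written out in full, occupy at most $\lg k$ bits. Every fixed block scheme is eligible for all large $k$. Eligibility gives the claim on $n$, and bounds the running times by a fixed polynomial in $k$. At the finitely many indices where the rules below select nothing, the scheme may be defined arbitrarily.

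**(a)** For each large $j$, let $\mathcal B_j$ be a block scheme from Lemma 5.3 with $\eta=2^{-j}$. At index $k$, the advice is the eligible $\mathcal B_j$ with the largest $j$. Then $\eta\to0$, $\theta\to0$ and $\theta n\ge K\to\infty$. Lemmas 4.3–4.5 give

$$\mathbf{DE}\le4\theta^2\to0,\qquad\mathbf{Adv}^{\rm ds}\le4\theta^2+2^{-\theta n}\to0.$$

Also $m/n\ge(1-10\eta)(C-3\eta)\to C$. By Section 3, the rate is exactly $C$.

Now make the computability assumptions. A block scheme with a certificate is a finite object. Conditions (G1)–(G3), (4) and $f/\ell>C-3\eta$ are finitely many strict inequalities between computable reals. When they hold, this can be confirmed in finite time. For each $j$ in turn, run these checks on all candidates in dovetailed fashion until one succeeds. By Lemma 5.3, this deterministic search outputs a suitable $\mathcal B_j$ for every large $j$.

Sender and receiver each run the search for $\lfloor\lg k\rfloor$ steps and use its last eligible output. Again $j\to\infty$, so the same bounds apply.

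**(b)** We may assume $R>0$. Choose $\eta<C/3$ so small that $(1-10\eta)(C-3\eta)>R$, and that $2ec\theta\le1$ for each tameness constant $c$ involved. Build one block scheme from Lemma 5.3 into the algorithms. Use messages of length $\lfloor(1-10\eta)fN\rfloor$, padded with zeros. The claims follow from Lemmas 4.3 and 4.4, and cases 2 and 3 of Lemma 4.5.

**(c)** Let the integer $c$ be a tameness constant for both processes. As in (a), a deterministic search enumerates all good block schemes, for all $\eta$ with $2ec\theta\le1$. It needs neither $C$ nor the entropy rate.

Run the search for $\lfloor\lg k\rfloor$ steps. Among its eligible outputs that satisfy $\theta^2/(d\ell^2)\ge2/\lg n$, use the first that maximizes $(1-10\eta)f/\ell$. Every fixed output qualifies for all large $k$. So Lemma 5.3 gives $\liminf m/n\ge C$.

By Lemmas 4.3 and 4.4, and case 2 of Lemma 4.5, both $\mathbf{DE}$ and $\mathbf{Adv}^{\rm ds}$ are at most

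$$2\cdot2^{-\theta^2n/(d\ell^2)}\le2\cdot2^{-2n/\lg n}\le2^{-n/\lg n}.$$

By Section 3, the rate is exactly $C$. ∎

## 5.5 Extensions

**Side information.** By Lemma 4.4, the scheme of part (b) stays secure if the adversary also learns any $\theta n$-bit function of her whole noise sequence. Here $\theta>0$ is a constant of the scheme.

**Coding without secrecy.** If $\mathsf{ChA}$ outputs nothing, $C$ is the capacity of $\mathsf{ChR}$. Theorem 5.4 then gives polynomial-time error-correcting codes up to capacity for indecomposable stationary channels, under the same conditions on advice.

**The role of stationarity.** A standard argument with pseudorandom noise (compare [33]) shows that stationarity of the receiver's noise cannot simply be omitted, even with polynomial advice.

**Proposition 5.5** *There is a non-stationary binary process with the following property. If $\mathsf{ChR}$ adds it to the input modulo 2 and $\mathsf{ChA}$ outputs nothing, then $C=1$, but every positive-rate scheme whose decryption circuits have size polynomial in $n$ has $\mathbf{DE}\to1$.*

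**Proof:** The noise is a concatenation of independent segments of lengths $1,2,3,\dots$. Segment $j$ is uniform on a multiset of $2^{\lceil\sqrt j\rceil}$ strings. For large $j$, choose the multiset so that no circuit of size $2^{\sqrt j/8}$ distinguishes the segment from uniform with advantage above $2^{-\sqrt j/8}$. A random multiset works, by Hoeffding's inequality and a union bound over circuits.

The first $n$ noise bits take $2^{O(n^{3/4})}$ values. Some linear map with $O(n^{3/4})$ output bits separates them. Its kernel is a zero-error code of rate $1-o(1)$, so $C=1$.

Now send a uniform message with a scheme as in the statement. Replace the segments with $j\ge n^{1/4}$ by uniform strings, one at a time. All other randomness can be hard-wired into a distinguisher, so the success probability changes by $o(1)$ in total. Afterwards only $O(\sqrt n)$ output bits depend on the message, and the success probability is at most $2^{O(\sqrt n)-m}=o(1)$. ∎

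We leave open decomposable machines, infinite alphabets, and block lengths polynomial in the inverse gap to capacity.

# A Related Work

**Other wiretap models.** Chou [7] gives explicit schemes for compound and arbitrarily varying channels, with security for random messages. Polar lattices give semantic security on the memoryless Gaussian channel [19]. Our theorem does not cover these models, nor the adversarially chosen states of [16].

**Error correction with memory.** Efficient codes approaching capacity are known for independent deletions [28, 25], for repeat channels [23], and for deletions that depend on run lengths [8]. The last two works allow, respectively, unbounded repetitions and multiple traces, which we do not. They locate blocks using buffers of zeros, which a general machine need not preserve. Reed–Muller codes reach the uniform-input rate on finite-state channels [24]. None of these works concerns secrecy.

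**Sources of our tools.** Concatenation with a short code found by search is due to Forney [10]. Its use on channels of unknown capacity appears in [25, 23]. Starting from an arbitrary weakly secure scheme follows Maurer and Wolf [21]. Expanding a product and cancelling its low-order terms is familiar from indistinguishability amplification [20] and leakage-resilient secret sharing [4]. Matrix concentration for covering arguments goes back to Ahlswede and Winter [1]. Our labels come from [15], and list-decoding an inner code over sliding intervals appears in [14].

What we add is the representation of a block as a matrix between noise values and views, and the resulting amplification under dependent noise in Lemma 4.4.

# B Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1:** Let $q=1/\eta$. We use the following facts about the Garcia–Stichtenoth tower over $\mathrm{GF}(q^2)$ [12]. Level $e\ge1$ has genus $g\le G:=q^e$. It has $N_e=q^e(q-1)$ rational evaluation places, distinct from a rational place $P_\infty$. For $0\le j<N_e$, let $\mathcal C(j)$ be the code obtained by evaluating the Riemann–Roch space of $jP_\infty$ at these places.

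- By Riemann–Roch, $j+1-g\le\dim\mathcal C(j)\le j+1$, and any set of at most $j-2g+1$ coordinates of a uniform codeword is jointly uniform.
- Generator matrices can be computed in time polynomial in $N_e$ [26].
- Up to $\lfloor(N_e-j-1-g)/2\rfloor$ errors can be corrected in polynomial time [27].

Choose the largest $e$ with $N_e\le\eta N$. It exists because $N\ge q^3$. Since $qN_e>\eta N$, we have $G=N_e/(q-1)>\eta^3N$. Put

$$\mathcal C_0=\mathcal C(3G)\ \subseteq\ \mathcal C_1=\mathcal C(N_e-3G-1).$$

Encode a message as an element of a fixed linear complement of $\mathcal C_0$ in $\mathcal C_1$, and add a uniform element of $\mathcal C_0$. Any $G$ coordinates are jointly uniform, and $G$ errors can be corrected. The message dimension is at least

$$(N_e-4G)-(3G+1)\ge N_e-8G\ge(1-9\eta)N_e.$$

Place $\lfloor N/N_e\rfloor$ independent encodings side by side. Fill the remaining positions, of which there are fewer than $\eta N$, with uniform symbols. Finally, stack $f/(2\lg q)$ independent words of this kind to obtain $f$-bit shares. Each encoding carries its own part of the message. Both properties are preserved, and the rate is at least $(1-\eta)(1-9\eta)\ge1-10\eta$. ∎

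**Proof of Lemma 4.2:** Let $t=\lceil N/g\rceil$. A *candidate* is a pair of increasing index sequences of length $t$ with $i_e\ne j_e$ for all $e$. Fix the first $r$ letters of the string and choose the others uniformly.

The numbers $\max(i_e,j_e)$ strictly increase with $e$. Revealing the letters from left to right therefore shows that a candidate is a self-matching with probability $\prod_ep(i_e,j_e)$. Here $p(i,j)$ is the indicator of $\lambda_i=\lambda_j$ if $\max(i,j)\le r$, and is $1/(8g^2)$ otherwise.

The sum of these products over all candidates is the conditional expectation of the number of self-matchings of size $t$. It can be computed exactly in polynomial time, by dynamic programming on the number of pairs and the last pair. For $r=0$ it is at most

$$\binom Nt^2(8g^2)^{-t}\le\big(\exp(2)/8\big)^t<1.$$

Choose the letters one at a time so that the conditional expectation never increases. At the end it is an integer less than 1, so the string has no self-matching of size $t$. ∎
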